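# Adaptive Approximation of Multivariate Concave Functions: The Cost of Competing with the Best Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concave function with values in $[0,1]$, defined on a convex body in $\mathbb R^d$, is accessed through an oracle that returns a value and a supergradient. The error is the mean distance between the upper and lower bounds that the answers imply. We ask how many adaptive calls are needed to come within $\varepsilon$ of the error of the best $k$ knots for the function at hand. For $d\ge256$, $\varepsilon\le d^{-8}$ and $1/\varepsilon\le k\le\varepsilon^{-d}$, we give a deterministic algorithm that makes
$$\exp O\Big(\sqrt{d\,\log k\,\log(1/\varepsilon)}\Big)$$
calls, on every body and after any earlier evaluations. In this range the exponent is optimal up to an absolute factor, even for randomized algorithms. Optimality holds on suitable bodies with no earlier evaluations and, for small $\varepsilon$, on every body after suitable earlier evaluations. Only oracle calls are counted.

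**Key words.** Approximation. Adaptive algorithm. Sandwich algorithm. Low-rank matrices. Mixed volumes.

## 1. Introduction

Minimizing a weighted sum of several criteria produces a concave function of the weights. Each evaluation costs one optimization and provides a supergradient as well. The values bound the function from below and the tangent planes bound it from above. Guérin, Marcotte and Savard [10], who were led to this situation by a bicriterion equilibrium problem, measured the error by the area between the two bounds. They found the left-to-right selection of knots that is optimal in the worst case.

Their rule is adaptive, although Sonnevend [19] and Novak [16] had shown that adaption does not improve the worst case. Its purpose, as in Sukharev's theory of sequential optimality [21], is to profit from functions that are easier than the worst one. In [10] this profit is assessed by experiment. We assess it by a theorem, for any number of criteria. Suppose that someone who knows the function can certify a small error with $k$ knots. How many evaluations does it take to do as well without that knowledge?

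Worst-case theory does not answer this question. Rote [17] established quadratic convergence of the univariate sandwich algorithms. On the cube in fixed dimension $d$, of order $\varepsilon^{-d/2}$ function values are needed for integration or $L_1$ recovery; see Katscher, Novak and Petras [12] and Bonito et al. [5]. Hinrichs, Novak and Woźniakowski [11] showed that the number grows exponentially with $d$ when $\varepsilon$ is fixed and small.

Comparisons with the best knots for each instance have been made in related settings. The closest is that of Daskalakis, Diakonikolas and Yannakakis [6], who treat plane convex curves under the ratio and Hausdorff distances. Others concern Lipschitz integration [4], monotone functions [9] and certified Lipschitz optimization [2]. For these problems, not knowing the instance costs at most logarithmic factors in fixed dimension. We show that concave functions of many variables behave differently, in two respects.

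- No polynomial in $k$ and $1/\varepsilon$ of degree independent of $d$ bounds the number of calls on all domains. Already in dimension 10 the overhead can be a power of $k$.
- The worst-case cost can nevertheless be avoided. In the range given in the abstract, the logarithm of the number of calls has the order of the geometric mean of $\log k$ and $\log\varepsilon^{-d/2}$, under the conditions on the domain stated there.

The algorithm rests on a lemma about low-rank matrices. It is related to the square-root bounds for the log-rank conjecture due to Lovett [15] and to Sudakov and Tomon [20], and to the reweighting theorem of Barak, Kothari and Steurer [3]. We need a version for real matrices in which both the density and the accuracy enter through the square root of a logarithm. We prove it by minimizing an entropy functional.

## 2. Problem definition

Let $\Omega\subset\mathbb R^d$ be a convex body. Integrals over $\Omega$ and measures of its subsets refer to the uniform probability measure. Let $\mathcal F$ be the class of concave functions $f:\Omega\to[0,1]$. At a *knot* $v\in\operatorname{int}\Omega$, the oracle returns $f(v)$ and some supergradient, hence an affine function $T_v\ge f$ with $T_v(v)=f(v)$.

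For a finite set $X$ of knots, let $U=\min\{1,\min_{v\in X}T_v\}$. Let $L$ be the least nonnegative concave function on $\Omega$ that is at least $f$ on $X$. The *error* is
$$\mathcal E(X)=\int(U-L).$$
Both $U$ and $L$ belong to $\mathcal F$ and are consistent with the answers. Thus $\mathcal E(X)/2$ is the best accuracy that these answers guarantee, for $L_1$ approximation and for integration.

As in [21], we allow the computation to start from a *history*, which is a finite set $X_0$ of knots whose answers are given free of charge. The benchmark is
$$\mathcal E_k^*(f)=\inf_{|X|\le k}\mathcal E(X_0\cup X),$$
where the infimum also ranges over the supergradients returned on $X$.

Let $N(\Omega,k,\varepsilon)$ be the least $n$ with the following property. For every history, some deterministic adaptive algorithm with at most $n$ calls reaches error at most $\mathcal E_k^*(f)+\varepsilon$, for every $f\in\mathcal F$ consistent with the history and every oracle. Computation between calls is not counted, and we make no claim about its efficiency.

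**Theorem 1.** *There is an absolute constant $C$ such that, for every convex body $\Omega\subset\mathbb R^d$, every $k\ge1$ and every $0<\varepsilon\le1/2$,*
$$\log N(\Omega,k,\varepsilon)\le C\Big(\sqrt{d\,\log(k/\varepsilon)\,\log(d/\varepsilon)}+\log(dk/\varepsilon)\Big).$$

For instance, if $k$ and $1/\varepsilon$ are polynomial in $d$, then $\exp O(\sqrt d\log d)$ calls suffice.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Suppose that*
$$d\ge256,\qquad 0<\varepsilon\le d^{-8},\qquad 1/\varepsilon\le k\le\varepsilon^{-d},\tag{1}$$
*and that $\log n\le c\sqrt{d\log k\log(1/\varepsilon)}$. Consider either of these situations:*

*(a) $\Omega$ is a suitable body, depending only on $d$ and $\lfloor\log k/\log(1/\varepsilon)\rfloor$, and the history is empty;*

*(b) $\Omega\subset\mathbb R^d$ is any convex body, $\varepsilon\le\varepsilon_0(\Omega)$, and the history is suitably chosen.*

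*Then, for every algorithm with at most $n$ calls, randomized or not, there are $f\in\mathcal F$ and an oracle for $f$ such that $\mathcal E_k^*(f)\le\varepsilon$, while the error of the algorithm is at least $\varepsilon^{15/16}$ with probability at least $1/2$.*

Under (1) we have $\varepsilon^{15/16}>2\varepsilon$. Therefore, on every convex body, under (1) and for $\varepsilon\le\varepsilon_0(\Omega)$,
$$\log N(\Omega,k,\varepsilon)\asymp\sqrt{d\,\log k\,\log(1/\varepsilon)},$$
with absolute implied constants.

The construction behind Theorem 2 also gives explicit exponents in moderate dimension.

**Theorem 3.** *Let $r\ge3$, and let $\Omega$ be the set of positive semidefinite real $r\times r$ matrices of trace at most one, so that $d=r(r+1)/2$. Take the empty history. For each $\Lambda\ge1$ there is $c(r,\Lambda)>0$ such that the following holds for $k\ge4\sqrt r$ and $\varepsilon=128r^2/((d+1)k^4)$. For every algorithm, randomized or not, with at most $n$ calls, where*
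$$1\le n\le c(r,\Lambda)\,k^{(r-1)/2},$$
*there are $f\in\mathcal F$ with $\mathcal E_k^*(f)\le\varepsilon$ and an oracle for which the error is at least $\Lambda\varepsilon$ with probability at least $1/2$.*

For $r=4$, that is $d=10$, this gives the exponent $3/2$. Our lower bounds do not cover the cube with an empty history, and we do not know the optimal exponent in that case.

## 3. Proof of Theorem 1

We first prove the matrix lemma. We then use it to select one knot, and finally assemble the algorithm.

### 3.1. Reweighting a low-rank matrix

A *density* on a probability space is a nonnegative function of mean one. Call it *$K$-flat* if the mean of its square is at most $K$.

**Lemma 1.** *Let $(I,\mu)$ and $(J,\pi)$ be finite probability spaces, and let $s$ be an $I\times J$ matrix of rank at most $q$ with $|s_{ij}|\le1$. Suppose that $M=\{(i,j):s_{ij}\le0\}$ has $\mu\times\pi$ measure at least $\delta>0$, and let $0<\eta\le1/3$. Then there are $K$-flat densities $g$ on $I$ and $h$ on $J$ with*
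$$\sum_{i,j}\mu_ig_i\,\pi_jh_j\,s_{ij}\le\eta,$$
*where $K=K(q,\delta,\eta)$ satisfies*
$$\log K=O\Big(\sqrt{q\log(2/\delta)\log(1/\eta)}+\log\frac q{\delta\eta}\Big).\tag{2}$$

*Proof.* We may assume that all atoms have positive mass. The main parameters are
$$\beta=\min\Big\{1,\sqrt{\frac{\log(2/\delta)}{q\log(1/\eta)}}\Big\},\qquad \gamma=4q\beta^2,\qquad A=\log\frac2\delta+\gamma\log\frac1\eta .$$
The auxiliary parameters are
$$\kappa=\frac\eta{32q},\quad \zeta=\frac{\beta\kappa^2}{512},\quad K_0=e^{5A/\beta},\quad \lambda=\frac\zeta{K_0},\quad K=\frac{12A^2}{\eta^2\lambda\zeta}.$$
Since $A/\beta\le\log(2/\delta)+5\sqrt{q\log(2/\delta)\log(1/\eta)}$, estimate (2) holds. Note also that $\gamma\le A$, $\lambda\le\delta/4$ and $A/\lambda\le K$. Assume that the conclusion fails for this $K$.

*Step 1: a minimization problem.* For a probability measure $\omega$ supported in $M$, write its marginals as $\omega_1=g\mu$ and $\omega_2=h\pi$. Let $\bar s$ be the mean of $s$ under the product $\omega_1\times\omega_2$. With $H$ denoting relative entropy, put
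$$\begin{aligned}\Psi(\omega)={}&\Big[H(\omega|\mu\times\pi)-(1-\beta)\big(H(\omega_1|\mu)+H(\omega_2|\pi)\big)\Big]\\&+\lambda\big(E_\mu g^2+E_\pi h^2\big)+\gamma\log\max\{1,\bar s/\eta\}.\end{aligned}$$
The link between entropy expressions like the bracket and correlations is classical [1]. The last term will force $\bar s$ down.

All three terms are nonnegative, because $H(\omega|\mu\times\pi)\ge H(\omega_1|\mu)+H(\omega_2|\pi)$. For $\mu\times\pi$ conditioned on $M$ we have $g,h\le1/\delta$, and so
$$\Psi\le\log(1/\delta)+2\lambda/\delta+\gamma\log(1/\eta)\le A .$$
From now on $\omega$ is a minimizer of the continuous function $\Psi$. Its densities $g$ and $h$ are $A/\lambda$-flat, hence $K$-flat. By our assumption, $\bar s>\eta$. Consequently, whenever $E_\omega\xi=0$, the function $t\mapsto\Psi((1+t\xi)\omega)$ is smooth near $0$ and has a minimum there.

*Step 2: the quadratic term is negligible.* Put $r_i=\sum_j\omega_2(j)s_{ij}$ and $c_j=\sum_i\omega_1(i)s_{ij}$. The first-order condition says that
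$$\log\frac{\omega_{ij}}{\mu_i\pi_j}-(1-\beta)\log(g_ih_j)+2\lambda(g_i+h_j)+\frac\gamma{\bar s}(r_i+c_j)$$
is constant on the support of $\omega$. Averaging against $\omega$ shows that the constant is at most $2\Psi(\omega)+2\gamma\le4A$. Hence, on that support,
$$\omega_{ij}\le\mu_i\pi_j\,(g_ih_j)^{1-\beta}\exp\Big(4A-2\lambda g_i-\frac\gamma{\bar s}(r_i+c_j)\Big).\tag{3}$$
Sum over $j$, using $E_\pi h^{1-\beta}\le1$ and $|r_i|,|c_j|\le1$. This gives $g_i^\beta e^{2\lambda g_i}\le e^{4A+2\gamma/\eta}$, and therefore
$$\lambda g_i\le2A/\eta\quad\text{for all }i.\tag{4}$$
The same bound holds for $h$.

The set $\{i:r_i<0\}$ has $\mu$-measure less than $1/K$. Otherwise its normalized indicator, paired with $h$, would satisfy the conclusion of the lemma. Likewise $\pi\{j:c_j<0\}<1/K$.

Consider a row with $g_i>K_0$ and $r_i\ge0$. By (3), the columns with $c_j\ge0$ carry at most $\mu_ie^{4A}g_i^{1-\beta}\le\mu_ig_i/2$ of its mass. Using (4), we get
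$$\omega_1\{g>K_0\}\le\omega_1\{r<0\}+2\,\omega_2\{c<0\}\le\frac{6A}{\eta\lambda K}.$$
Since $E_\mu g^2=E_{\omega_1}g$, a second use of (4) yields
$$\lambda E_\mu g^2\le\lambda K_0+\frac{12A^2}{\eta^2\lambda K}=2\zeta .\tag{5}$$
The same bound holds for $\lambda E_\pi h^2$.

*Step 3: the second-order condition.* Work in $L_2(\omega_1)$ and $L_2(\omega_2)$. The centred kernel $S_{ij}=s_{ij}-r_i-c_j+\bar s$ has rank at most $q$, and its entries are bounded by $4$. Split its singular value decomposition as $S=S'+S''$, where $S'$ collects the singular values that are at least $\kappa$. By Cauchy–Schwarz, $|E_\omega S''|\le q\kappa$.

A unit vector in the left singular space of $S'$ has the form $S\psi$ with $\|\psi\|_2\le1/\kappa$. It therefore has mean zero and is bounded by $4/\kappa$. The same is true on the right.

Apply the singular value decomposition to the bilinear form $E_\omega[\phi(i)\psi(j)]$ on these two spaces. We obtain orthonormal bases $(\phi_l)$ and $(\psi_l)$, each with at most $q$ elements, such that
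$$E_\omega[\phi_l\psi_m]=\rho_l\,\mathbf 1_{l=m},\qquad 0\le\rho_l\le1.$$
Put $\sigma_l=\langle\phi_l,S'\psi_l\rangle$. Expanding $S'$ in these bases gives $E_\omega S'=\sum_l\rho_l\sigma_l$.

Fix $l$, and perturb $\omega$ by $\xi(i,j)=\phi_l(i)+\psi_l(j)$. The marginals are multiplied by $1+t\hat\phi$ and $1+t\hat\psi$, where $\hat\phi=E_\omega[\xi\mid i]$ and $\hat\psi=E_\omega[\xi\mid j]$. These two functions have mean zero, $L_2$ norm at most $2$, and supremum norm at most $8/\kappa$. Their projections on the singular spaces of $S'$ are $(1+\rho_l)\phi_l$ and $(1+\rho_l)\psi_l$.

The second derivatives at $t=0$ of the three terms of $\Psi$ are bounded as follows.

- The bracket contributes
$$E_\omega\xi^2-(1-\beta)\big(\|\hat\phi\|_2^2+\|\hat\psi\|_2^2\big)\le2(1+\rho_l)-2(1-\beta)(1+\rho_l)^2.$$
- By (5), the quadratic term contributes at most $512\zeta/\kappa^2=\beta$.
- The logarithm contributes at most
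$$\frac{2\gamma}{\bar s}\langle\hat\phi,S\hat\psi\rangle\le\frac{2\gamma}{\bar s}(1+\rho_l)^2\sigma_l+\frac{8\gamma\kappa}\eta,$$
and the last summand equals $\beta^2\le\beta$.

The total is nonnegative. Dividing by $2(1+\rho_l)^2$, we find
$$-\frac{\gamma\sigma_l}{\bar s}\le\frac1{1+\rho_l}-(1-\beta)+\beta\le2\beta-\frac{\rho_l}2 .$$
Multiplication by $\rho_l$ gives $-\gamma\rho_l\sigma_l/\bar s\le2\beta^2$. Summing over $l$, we obtain $E_\omega S'\ge-2q\beta^2\bar s/\gamma=-\bar s/2$. Thus
$$E_\omega s=\bar s+E_\omega S'+E_\omega S''\ge\bar s/2-q\kappa>0 .$$
This is impossible, since $\omega$ is supported in $M$. ∎

### 3.2. Selecting one knot

Put $\eta=\varepsilon/8$ and $B=1+d(d+1)/\eta$. A *point* is a pair $(v,y)\in\operatorname{int}\Omega\times[0,1]$. A *plane* is an affine function $a$ with $0\le a\le B$ on $\Omega$. Set
$$K=K\Big(d+2,\ \frac\eta k,\ \frac\eta{4B+4}\Big),\qquad\alpha=\frac{\eta^2}{16K}.$$

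**Lemma 2.** *Let $\mu$ and $\pi$ be Borel probability measures on points and on planes, with*
$$(\mu\times\pi)\{y-a(v)\ge\eta\}\ge\eta/k.$$
*There is a knot $\bar v$, depending only on $\mu$ and $\pi$, such that every oracle answer at $\bar v$, for every $f\in\mathcal F$, satisfies at least one of*
$$\text{(i)}\ \ E_\mu\big(y-T_{\bar v}(v)\big)_+\ge\alpha,\qquad\qquad\text{(ii)}\ \ E_\pi\big(f(\bar v)-a(\bar v)\big)_+\ge\alpha .$$

*Proof.* Partition the points and the planes into finitely many Borel pieces, so that $y-a(v)$ varies by at most $\eta/4$ on each product of two pieces. Discard the null pieces, and let $(v_i,y_i)$ and $a_j$ be the barycentres of the others. The matrix
$$s_{ij}=\frac{3\eta/4-y_i+a_j(v_i)}{B+1}$$
has rank at most $d+2$ and entries in $[-1,1]$. It is nonpositive with probability at least $\eta/k$.

Lemma 1 gives $K$-flat densities $g$ and $h$, constant on the pieces, such that $y-a(v)$ has mean at least $\eta/2$ under $g\mu\times h\pi$. Let $(\bar v,\bar y)$ and $\bar a$ be the barycentres of $g\mu$ and $h\pi$. As $T_{\bar v}$ is affine and $T_{\bar v}(\bar v)=f(\bar v)$,
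$$E_{g\mu}\big[y-T_{\bar v}(v)\big]+E_{h\pi}\big[f(\bar v)-a(\bar v)\big]=\bar y-\bar a(\bar v)\ge\eta/2 .$$
One of the two summands is at least $\eta/4$. Its integrand $W$ is at most $1$, because $T_{\bar v}$ and $a$ are nonnegative on $\Omega$. By Cauchy–Schwarz, $\eta^2/16\le K\,EW_+^2\le K\,EW_+$, where $E$ refers to $\mu$ or to $\pi$ as appropriate. ∎

### 3.3. The algorithm

Let $o$ be the centroid of $\Omega$ and put $\Omega'=o+(1-\eta/d)(\Omega-o)$. This set has measure at least $1-\eta$. Let $a$ be affine and nonnegative on $\Omega$. Then $a\ge(\eta/d)a(o)$ on $\Omega'$. Moreover $\max_\Omega a\le(d+1)a(o)$, because $o-\Omega\subset d(\Omega-o)$. Hence
$$a\ge0\text{ on }\Omega\quad\text{and}\quad\min_{\Omega'}a\le1\qquad\Longrightarrow\qquad a\le B-1\text{ on }\Omega.\tag{6}$$

We use two finite sets, each with $\exp O(d\log(d/\eta))$ elements.

The set $\mathcal N$ consists of planes. For every plane $a\le B-1$, it contains some $a'$ with $a\le a'\le a+\eta$. It is obtained by shifting an $\eta/2$-net for the uniform norm upward by $\eta/2$.

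The set $\mathcal Z$ consists of points. For every $f\in\mathcal F$ and every knot $v$, it contains some $(v',y')$ with
$$y'\le f(v'),\qquad y'-a(v')\ge f(v)-a(v)-\eta\quad\text{for all planes }a.\tag{7}$$
To construct it, use John's theorem to place $\Omega$ between concentric balls of radii $1$ and $d$. Put $\theta=\eta/(B+2)$. Let $v'$ range over a cubic grid of mesh $\theta/\sqrt d$, and let $y'$ range over the multiples of $\theta$. Some grid point $v'$ lies in $(1-\theta)v+\theta\operatorname{int}\Omega$. There $f(v')\ge f(v)-\theta$ and $a(v')\le a(v)+\theta B$. Rounding $f(v')$ down gives (7).

The algorithm has two phases, each divided into rounds.

*Lower phase.* At the start of a round, freeze the current lower bound $L$. Let $\ell_x$ be its tangent plane at $x$, defined for almost every $x$. By (6), $\ell_x$ is a plane when $x\in\Omega'$. Let $\pi$ be the law of $\ell_x$ for uniform $x\in\Omega$, with $\ell_x$ replaced by the constant $1$ when $x\notin\Omega'$. List all $(v,y)\in\mathcal Z$ for which
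$$\{x\in\Omega':y-\ell_x(v)\ge\eta\}\ \text{ has measure at least }\eta/k.\tag{8}$$
While the list is nonempty, let $\mu$ be uniform on it and call the oracle at the knot given by Lemma 2. If (ii) holds, start a new round. Otherwise delete the listed points with $y>T_{\bar v}(v)$. The phase ends when a list is empty.

*Upper phase.* At the start of a round, freeze the current upper bound $U$. Let $\mu$ be the law of $(x,U(x))$ for uniform $x\in\Omega$. List all $a\in\mathcal N$ for which
$$\{x\in\Omega:U(x)-a(x)\ge\eta\}\ \text{ has measure at least }\eta/k.\tag{9}$$
While the list is nonempty, let $\pi$ be uniform on it and call the oracle at the knot given by Lemma 2. If (i) holds, start a new round. Otherwise delete the listed planes with $a(\bar v)<f(\bar v)$. The phase ends when a list is empty.

*Number of calls.* The integrands in Lemma 2 are at most $1$. A call that does not start a new round therefore deletes at least a fraction $\alpha$ of the list. So a round has $O(\alpha^{-1}d\log(d/\eta))$ calls.

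In the upper phase, (i) means that $\int U$ has fallen by at least $\alpha$ since the round began.

In the lower phase, join $(\bar v,f(\bar v))$ to all the points $(x,L(x))$ with $\ell_x(\bar v)<f(\bar v)$. These segments lie above the frozen lower bound and below the new one. By the formula for the volume of a cone, the normalized volume that they sweep out is
$$\frac1{d+1}\int\big(f(\bar v)-\ell_x(\bar v)\big)_+\,dx .$$
Thus (ii) means that $\int L$ has risen by at least $\alpha/(d+1)$.

There are therefore $O(d/\alpha)$ rounds, and $O(\alpha^{-2}d^2\log(d/\eta))$ calls in all. By (2), this is the bound claimed in Theorem 1.

*Accuracy.* Let $X^*$ be any set of at most $k$ knots, with any supergradients. Let $L^*$ and $U^*$ be the bounds given by $X_0\cup X^*$. Let $L$ and $U$ be the functions frozen in the last rounds of the two phases.

A point with $y\le f(v)$ is never deleted. Every such point of $\mathcal Z$ must therefore violate (8). By (7), for each $v\in X^*$ the set $\{x\in\Omega':f(v)-\ell_x(v)\ge2\eta\}$ has measure less than $\eta/k$.

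Remove these sets and $\Omega\setminus\Omega'$, whose total measure is at most $2\eta$. For almost every remaining $x$, the affine function $\ell_x+2\eta$ is nonnegative and is at least $f$ on $X_0\cup X^*$. It majorizes $L^*$, so $L^*(x)\le L(x)+2\eta$. Hence $\int L^*\le\int L+4\eta$.

Likewise, every $a\in\mathcal N$ with $a\ge f$ violates (9). Let $v\in X^*$. By (6), either $T_v>1\ge U$ on $\Omega'$, or some $a\in\mathcal N$ lies between $T_v$ and $T_v+\eta$. In both cases $\{x\in\Omega':U(x)-T_v(x)\ge2\eta\}$ has measure less than $\eta/k$. Since $U$ already incorporates the history, it follows in the same way that $\int U\le\int U^*+4\eta$.

The final error is at most $\int(U-L)\le\int(U^*-L^*)+\varepsilon$. This proves Theorem 1. ∎

## 4. Proof of Theorems 2 and 3

We hide a few valuable knots near the apex of a pyramid. Hiding extreme points from an oracle is an idea of Elekes [7]. The set that conceals them is a zonoid trimmed region in the sense of Koshevoy and Mosler [13]. Slacks that are squares of inner products are familiar from the theory of extended formulations [8].

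### 4.1. The domain

Fix $r\ge3$ and $p\ge1$ with $p\,(r(r+1)/2-1)+1\le d$. Write the elements of $\mathbb R^d$ as $z=(X_1,\dots,X_p,w,t)$. Here the $X_i$ are symmetric $r\times r$ matrices of trace zero, $t$ is real, and $w$ collects the remaining coordinates, if any. Define the convex body
$$\Gamma=\Big\{z:\ w\ge0,\quad\frac1p\sum_i\lambda_{\max}(X_i)+\sum_jw_j\le t\le1\Big\}.$$
It is a pyramid with apex $0$ over its facet $F=\Gamma\cap\{t=1\}$.

Let $\Sigma=(S^{r-1})^p$ carry its uniform probability measure. For $b,u\in\Sigma$, put
$$s_b(z)=t-\sum_jw_j-\frac1p\sum_ib_i^{\mathsf T}X_ib_i,\qquad z_u=\big((I-r\,u_iu_i^{\mathsf T})_{i\le p},\,0,\,1\big).$$
The linear forms $s_b$ are nonnegative on $\Gamma$. The points $z_u$ lie in $F_0=F\cap\{w=0\}$, and
$$s_b(z_u)=\frac rp\sum_i(u_i\cdot b_i)^2 .$$

Fix $0<\sigma\le1/2$. For a nonempty compact set $S\subset F_0$, let
$$Q_S=\operatorname{conv}\big((\Gamma\times\{0\})\cup(\sigma S\times\{1-\sigma\})\big).$$
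This is the region between $0$ and a concave function $f_S$ on $\Gamma$, and $0\le f_S\le1-t$. Put
$$D(S)=E_b\min_{z\in S}s_b(z).$$

**Lemma 3.** *With respect to the uniform probability measure on $\Gamma$,*
$$\sigma(1-\sigma)D(S)\le(d+1)\int(1-t-f_S)\le\sigma(1-\sigma)D(S)+\sigma^2 .$$

*Proof.* We may assume that $S$ is convex. We use the polynomial expansion, the monotonicity and the integral representation of mixed volumes [18, Chapter 5]. Let $V_j$ be the mixed volume of $j$ copies of $S$ and $d-j$ copies of $\Gamma$, divided by $\operatorname{vol}\Gamma$. Then $V_0=1$ and $0\le V_j\le1$.

The slice of $Q_S$ at height $(1-\sigma)\theta$ is $(1-\theta)\Gamma+\theta\sigma S$. Expanding its volume and integrating over $\theta\in[0,1]$ gives $(d+1)\int f_S=(1-\sigma)\sum_{j=0}^d\sigma^jV_j$. Since $(d+1)\int(1-t)=1$,
$$(d+1)\int(1-t-f_S)=(1-\sigma)\sum_{j=1}^d\sigma^j(1-V_j)+\sigma^{d+1}.$$
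The terms other than $j=1$ add up to a number in $[0,\sigma^2]$. It remains to show that $1-V_1=D(S)$.

The quantity $d\operatorname{vol}(\Gamma)(1-V_1)$ is the integral over $\partial\Gamma$ of the difference between the support functions of $\Gamma$ and $S$, evaluated at the outer unit normal. This difference vanishes on $F$ and on the facets $w_j=0$.

The rest of the boundary is a graph, in the direction $t$, over the projection of $F$. That projection has volume $d\operatorname{vol}\Gamma$. At almost every point of the graph, the outer normal with $t$-component $-1$ is $-s_b$, where $b_i$ is a top eigenvector of $X_i$. The contribution per unit of projected volume is therefore $\min_Ss_b$.

Finally, $F$ is invariant under independent orthogonal conjugations of the $X_i$. So $b$ is uniformly distributed, up to signs that do not affect $s_b$. Hence $1-V_1=D(S)$. ∎

### 4.2. Extreme points and their averages

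A few random points $z_u$ make $D$ small. For $r\ge3$, the density of $|u_i\cdot b_i|$ is nonincreasing on $[0,1]$. Therefore $\Pr_u\{s_b(z_u)\le r\theta\}\ge\theta^{p/2}$ for $0\le\theta\le1$. If $H$ consists of $m$ independent points $z_u$, it follows that
$$E\,D(H)\le r\int_0^\infty e^{-m\theta^{p/2}}\,d\theta\le2r\,m^{-2/p}.\tag{10}$$

Averages of the points $z_u$ are far less effective.

**Lemma 4.** *Let $g\le1/\delta$ and $h\le1/\delta'$ be densities on $\Sigma$. Then*
$$E_{u,b}\big[g(u)h(b)\,s_b(z_u)\big]\ge(\delta\delta')^{2/(rp)} .$$

*Proof.* The matrices $M_i=rE[g(u)u_iu_i^{\mathsf T}]$ and $M_i'=rE[h(b)b_ib_i^{\mathsf T}]$ are positive definite. Computing the volume of an ellipsoid in polar coordinates gives $E(u_i^{\mathsf T}M_i^{-1}u_i)^{-r/2}=\sqrt{\det M_i}$. Also $E[g(u)\,u_i^{\mathsf T}M_i^{-1}u_i]=1$.

The function $\prod_iy_i^{-r/2}$ is convex on the positive orthant. By Jensen's inequality,
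$$\prod_i\sqrt{\det M_i}\ \ge\ \delta\,E\Big[g(u)\prod_i(u_i^{\mathsf T}M_i^{-1}u_i)^{-r/2}\Big]\ \ge\ \delta .$$
Similarly $\prod_i\sqrt{\det M_i'}\ge\delta'$.

The expectation in the statement equals $(rp)^{-1}\sum_i\operatorname{tr}(M_iM_i')$. This is the arithmetic mean of $rp$ positive eigenvalues whose product is at least $(\delta\delta')^2$. ∎

### 4.3. The hard functions

**Proposition 1.** *Let $m,n\ge1$, let $8rm^{-2/p}\le\sigma\le1/2$, and put $\tau=(8mn^2)^{-2/(rp)}$. Take $\Omega=\Gamma$ and the empty history. For every randomized algorithm with at most $n$ calls, there are $f\in\mathcal F$ and an oracle such that*
$$\mathcal E_m^*(f)\le\frac{2\sigma^2}{d+1},$$
*while, with probability at least $1/2$, the error of the algorithm is at least*
$$\frac{\sigma\tau/4-2\sigma^2}{d+1}.\tag{11}$$

*Proof.* Put $\delta=1/(4mn)$. Let $S_0$ be the set of averages $E[g(u)z_u]$ over all densities $g\le1/\delta$. It is compact and convex, and it has two properties.

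First, *a closed halfspace containing $S_0$ excludes $z_u$ only for a set of $u$ of measure less than $\delta$.* Otherwise the average of the excluded points would belong to $S_0$.

Second, *every nonempty $Y\subset S_0$ with at most $n$ points has $D(Y)\ge\tau/2$.* Indeed, let $z\in S_0$. By Lemma 4 with $\delta'=1/(2n)$, the set $\{b:s_b(z)<\tau\}$ has measure less than $1/(2n)$. A union bound over $Y$ gives the claim.

Draw $H$ as in (10), and let $f=f_{S_0\cup H}$. Fix a measurable oracle for $f_{S_0}$. Let the oracle for $f$ give the same answer at every knot where that answer is valid for $f$.

Run the algorithm on $f_{S_0}$, independently of $H$. Each tangent plane $T$ that it receives satisfies $T(\sigma z)\ge1-\sigma$ for $z\in S_0$. By the first property, with probability at least $1-mn\delta=3/4$ all these inequalities also hold on $H$. In that event each $T$ majorizes $f$, while $f\ge f_{S_0}$. All the answers are then valid for $f$, and the run on $f$ is the same as the run on $f_{S_0}$.

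By (10), we have $D(H)\le\sigma$ with probability at least $3/4$. We may therefore fix $H$ with $D(H)\le\sigma$ for which the two runs coincide with probability at least $1/2$. Lemma 3 gives
$$\int(1-t-f_H)\le\frac{2\sigma^2}{d+1}.\tag{12}$$

On the convex body $\operatorname{conv}(F\cup\sigma H)$, we have $f=1-t$. Take $m$ knots in its interior and let them tend to the points of $\sigma H$. Each of them returns the plane $1-t$, and the integral of the lower bound tends to $\int f_H$. Thus (12) is an upper bound for $\mathcal E_m^*(f)$.

Suppose now that the two runs coincide. For each knot $v$ of the algorithm, $(v,f(v))$ lies in $Q_{S_0}$. It is a convex combination of a point of $\Gamma\times\{0\}$ and one point $(\sigma z,1-\sigma)$ with $z\in S_0$. Hence $L\le f_Y$ for some nonempty $Y\subset S_0$ with at most $n$ points. On the other hand, $U\ge f\ge f_H$.

The error is therefore at least $\int(1-t-f_Y)-\int(1-t-f_H)$. Lemma 3, the second property and (12) give (11). ∎

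*Proof of Theorem 3.* Take $p=1$, with no coordinates $w$. The map $(X,t)\mapsto(tI-X)/r$ carries $\Gamma$ onto $\Omega$, and the problem is affinely invariant. Take $m=k$ and $\sigma=8r/k^2\le1/2$, so that $2\sigma^2/(d+1)=\varepsilon$. If
$$8kn^2\le k^r\big(64r(\Lambda+1)\big)^{-r/2},$$
then $\tau\ge8(\Lambda+1)\sigma$, and (11) is at least $\Lambda\varepsilon$. ∎

*Proof of Theorem 2(a).* Put $x=\log k/\log(1/\varepsilon)$, which lies in $[1,d]$. Choose
$$p=\min\{\lfloor x\rfloor,\lfloor d/256\rfloor\},\qquad r=\lfloor\sqrt{d/p}\rfloor,\qquad m=\lceil\varepsilon^{-p/2}\rceil,\qquad\sigma=\sqrt\varepsilon .$$
Then $r\ge16$, $pr^2\le d$ and $p\ge x/512$. By (1), we have $8m\le\varepsilon^{-p}\le k$ and $8rm^{-2/p}\le8r\varepsilon\le\sigma$.

Suppose that $n\le\varepsilon^{-rp/32}$. Then $8mn^2\le\varepsilon^{-rp/8}$, so $\tau\ge\varepsilon^{1/4}$. Proposition 1 gives $\mathcal E_k^*(f)\le\varepsilon$, and (11) is at least
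$$\frac{\varepsilon^{3/4}/4-2\varepsilon}{d+1}\ \ge\ \frac{\varepsilon^{7/8}}6\ \ge\ \varepsilon^{15/16}.\tag{13}$$
Finally, $rp\ge\frac12\sqrt{dp}\ge\frac12\sqrt{dx/512}$. The condition $n\le\varepsilon^{-rp/32}$ thus follows from the hypothesis on $n$, for a suitable absolute constant $c$. ∎

*Proof of Theorem 2(b).* Keep the same parameters. We change the vertical direction, and let the history play the role of the boundary of $\Gamma$.

The set $\mathcal C=\{(z,y):z\in\mathbb R_+\Gamma,\ y\le1-t\}$ is a pointed convex cone with apex $(0,1)$. Its section at $y=0$ is $\Gamma$. Let $\mathcal C^+$ and $\mathcal C^-$ be its parts in $\{y\ge0\}$ and $\{y\le0\}$. The sets $\mathcal C$, $\mathcal C^-$ and $\mathcal C^-\cup Q_S$ are closed and convex, and they have the same recession cone.

Choose an invertible affine map $\Phi$ of $\mathbb R^{d+1}$ that sends an interior direction of this recession cone vertically downward. The three sets become the hypographs of concave functions $\varphi$, $\varphi_-$ and $\varphi_S$ on $\mathbb R^d$, with $\varphi_-\le\varphi_S\le\varphi$. These functions coincide outside the projection $\Pi$ of the pyramid $\Phi(\mathcal C^+)$, and $\varphi_-$ is affine on $\Pi$.

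After translating and rescaling horizontally and vertically, we may assume that $\Pi\subset\operatorname{int}\Omega$, that $0\le\varphi_-\le\varphi\le1$ on $\Omega$, and that
$$\int_\Omega(\varphi-\varphi_S)=c_0\int_\Gamma(1-t-f_S)\quad\text{for all }S,\tag{14}$$
with $0<c_0\le1$. The constant $c_0$ depends only on $\Omega$ and $p$, and $p$ takes finitely many values for given $d$.

Let $X_0$ be a finite subset of $\operatorname{int}\Omega\setminus\Pi$. Its answers do not depend on $S$. As $X_0$ becomes dense in that region, its lower bound tends to $\varphi_-$. Its upper bound tends to $\varphi$, because $\varphi$ is affine along each ray from its apex and each such ray meets the region.

Now add the $m$ knots under the points $\Phi(\sigma z,1-\sigma)$, $z\in H$. These points lie on the graph of $\varphi$, and hence on that of $\varphi_{S_0\cup H}$. By continuity of convex hulls and of volume, the integral of the resulting lower bound tends to $\int\varphi_H$ as $X_0$ becomes dense, uniformly in $H$. In view of (12) and (14), we can fix $X_0$ so that
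$$D(H)\le\sigma\quad\Longrightarrow\quad\mathcal E_k^*(\varphi_{S_0\cup H})\le\frac{3\varepsilon}{d+1}\le\varepsilon .$$

A call for $\varphi_{S_0}$, pulled back by $\Phi$, returns a point of $\mathcal C^-\cup Q_{S_0}$ and a halfspace that supports this set there. By the first property of $S_0$, all $n$ halfspaces contain $\sigma H\times\{1-\sigma\}$ with probability at least $3/4$. As in Proposition 1, we fix $H$ with $D(H)\le\sigma$ for which the runs on $\varphi_{S_0}$ and $\varphi_{S_0\cup H}$ coincide with probability at least $1/2$.

When they coincide, all the known points, including those of the history, lie in $\Phi(\mathcal C^-\cup Q_Y)$ for some nonempty $Y\subset S_0$ with at most $n$ points. Thus $L\le\varphi_Y$ and $U\ge\varphi_H$. By (14), the error is at least $c_0$ times (11). By (13), this is at least $c_0\varepsilon^{7/8}/6$, which exceeds $\varepsilon^{15/16}$ for $\varepsilon\le\varepsilon_0(\Omega)$. ∎
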